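# The Price of Hierarchical Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversaries often face two constraints at once: they can touch at most $r$ of $N$ entities with $D$ features each, and their perturbation has $\ell_p$-norm at most $\epsilon$. Hierarchical randomized smoothing certifies such threat models by stacking levels that each answer for one constraint, so that existing certificates can be reused. We ask what this division of labor costs, and determine the cost up to constants. Our measure is the factor by which classes must be separated, beyond the threat model, before certification is always possible. For unrestricted smoothing distributions a constant factor suffices. If the levels that handle entities come first, as in the original method, the factor is $\Theta(N/r)$ even for the best possible levels. Reversing the order lowers it to $\Theta(\min\{(rD)^{1/p},N/r\})$ for $1\le p\le2$, and no hierarchy of any depth does better. We also determine the factor for binary data, where it does not depend on the order. Finally, the order matters already for the original ingredients. Adding Gaussian noise first and then choosing which entities to restore preserves the known certificate, and on one task it raises the certifiable number of entities from zero to $\Omega(N/\log N)$.

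## 1 Introduction

Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) turns any classifier into a provably robust one by letting it vote on random versions of its input. Smoothing distributions are usually designed for one threat model. Gaussian noise handles perturbations of small norm, and ablation handles perturbations of few entities, such as pixels or nodes.

Many adversaries are subject to both constraints. For them, Scholten et al. (2023) introduced hierarchical smoothing. An upper level randomly selects entities, and a lower level adds noise to the selected ones. The analysis of the upper level uses only that few entities are perturbed. The analysis of Gaussian or sparse noise on the lower level uses only that the perturbation is small. The appeal of the method is that no certificate has to be developed for the combined threat model itself.

This leaves open whether such a design can reach everything that smoothing can reach: *How much certifiable robustness is lost when each level of a smoothing distribution may rely on only one of the adversary's two constraints?*

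We answer this question for hierarchies with any number of arbitrary, adaptive and task-specific levels. Roughly, a class of smoothing distributions has *price* $L$ if it can certify every task whose classes are separated by $L$ times the threat model. Table 1 gives the prices for all $N$, $D$ and $r\le N$.

| Smoothing distributions | Real data, $1\le p\le 2$ | Binary data, $k$ flips |
|---|---|---|
| Unrestricted | $\Theta(1)$ | $\Theta(1)$ |
| A single level | $\Theta(N/r)$ | $\Theta(\Lambda)$ |
| Entity levels first, any depth | $\Theta(N/r)$ | $\Theta(\Lambda)$ |
| Norm level first, two levels | $\Theta(\min\{(rD)^{1/p},N/r\})$ | $\Theta(\Lambda)$ |
| Any order, any depth | $\Theta(\min\{(rD)^{1/p},N/r\})$ | $\Theta(\Lambda)$ |

*Table 1: The price of smoothing level by level. Here $\Lambda=\max\{1,\min\{k/r,\ rD/k,\ N/r\}\}$.*

We make the following contributions:

- We show that two levels in reversed order have a price that stays bounded as the number of entities grows (Theorem 1).
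- We prove matching lower bounds for both orders and every depth, on continuous and on binary data (Theorems 2 and 4).
- We show that the two steps of hierarchical Gaussian smoothing can be swapped without changing the certificate. The swapped method can succeed where every instance of the original one fails (Proposition 1 and Theorem 3).

## 2 Related work

Most work on randomized smoothing constructs certificates for a given distribution. We bound what a whole design principle can achieve.

**Certificates built from several mechanisms.** Scholten et al. (2023) combine additive noise (Cohen et al., 2019; Bojchevski et al., 2020) with ablation (Levine and Feizi, 2020). Lyu et al. (2024) certify multi-step defenses using the composition theorem of Dong et al. (2022). Their first step is a noisy look at the input that determines a mask for the second. This is the closest precedent for our reversed order, although both of their steps protect against the same threat model. Saxena et al. (2026) compose mechanisms to certify robustness against backdoors. Delattre et al. (2026) treat a discrete and a continuous budget acting on separate parts of the input. These works establish that combined certificates are sound, and in some cases tight for the chosen distribution. We are not aware of earlier bounds on the loss caused by restricting oneself to such combinations.

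**Limits of randomized smoothing.** Yang et al. (2020) and Blum et al. (2020) show that additive noise must be large to certify $\ell_p$-balls with $p>2$. Our lower bounds concern $p\le2$, allow arbitrary kernels, and bound certified accuracy directly.

**Two-party differential privacy.** We view the two kinds of levels as two communicating parties. McGregor et al. (2010) show that private two-party protocols can be far less accurate than a central mechanism. Chen et al. (2021) obtain a nearly linear gap on $n$-bit inputs when the privacy guarantee may fail with probability $o(1/n)$. These results do not apply here, because a selection step exposes a perturbed entity with constant probability. We therefore prove the bound of this type that we need (Lemma 3).

**Techniques.** Our hard tasks use small-bias sets (Naor and Naor, 1993; Alon and Roichman, 1994) and quotients of the cube by linear codes, as in Khot and Naor (2006). Theorem 3 adapts the hidden matching and hypermatching problems (Gavinsky et al., 2007; Verbin and Yu, 2011) and the proof of the leftover hash lemma (Impagliazzo et al., 1989). Our upper bounds borrow propose-test-release (Dwork and Lei, 2009), the cosine density of minimal Fisher information (Huber, 1974), and the idea of first locating the data coarsely (Karwa and Vadhan, 2018).

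## 3 Preliminaries and background

Inputs are matrices $X\in\mathcal X^{N\times D}$ whose rows are the entities, with $\mathcal X=\mathbb R$ or $\mathcal X=\{0,1\}$. Let $d_0(X,\tilde X)$ be the number of rows in which two matrices differ, and let $d_p(X,\tilde X)\triangleq\|\mathrm{vec}(X-\tilde X)\|_p$. For an integer $1\le r\le N$ and $\epsilon>0$, the threat model is
$$\mathcal B^r_{p,\epsilon}(X)\triangleq\{\tilde X: d_0(X,\tilde X)\le r,\ d_p(X,\tilde X)\le\epsilon\}.$$

### 3.1 Randomized smoothing certificates

A smoothing distribution is a Markov kernel $X\mapsto\mu_X$ into a standard Borel space. A possibly randomized base classifier maps samples to labels. The *vote* for a label at $X$ is its probability under $\mu_X$.

A certificate guarantees that a large vote survives every admissible perturbation, whatever the base classifier. We fix thresholds $\eta>0$ and $\theta>\frac12$ with
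$$\kappa\triangleq1-\eta-\theta>0 .$$
A distribution $P$ *protects* $Q$ if every measurable $h$ with values in $[0,1]$ satisfies
$$\mathbb E_Ph\ge1-\eta\quad\Longrightarrow\quad\mathbb E_Qh\ge\theta .$$
This holds in particular if the total variation distance $\mathrm{TV}(P,Q)$ is at most $\kappa$. We call $\mu$ *certified* if $\mu_X$ protects $\mu_{\tilde X}$ for all $X$ and all $\tilde X\in\mathcal B^r_{p,\epsilon}(X)$. An input is then certified if its correct label has vote at least $1-\eta$.

Both thresholds reflect Monte-Carlo estimation, which can neither confirm a vote of exactly $1$ nor resolve a vote arbitrarily close to $\frac12$. One may take $\eta$ and $\theta-\frac12$ as small as desired. Unless stated otherwise, constants depend only on $\eta$ and $\theta$.

### 3.2 Existing certificates

For standard Gaussian $Z$ and measurable $g$ with values in $[0,1]$, Cohen et al. (2019) show
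$$\mathbb Eg(\tilde X+\sigma Z)\ge\Phi\big(\Phi^{-1}(\mathbb Eg(X+\sigma Z))-d_2(X,\tilde X)/\sigma\big),\tag{1}$$
where $\Phi$ is the normal CDF. Hierarchical Gaussian smoothing selects each row independently with probability $q$, adds Gaussian noise to the selected rows, and reveals the selection. With $\Delta=1-q^r$, Scholten et al. (2023) prove that a vote $\bar h\ge\Delta$ at $X$ implies a vote of at least
$$(1-\Delta)\,\Phi\Big(\Phi^{-1}\Big(\frac{\bar h-\Delta}{1-\Delta}\Big)-\frac\epsilon\sigma\Big)\tag{2}$$
throughout $\mathcal B^r_{2,\epsilon}(X)$.

### 3.3 Tasks, margins and prices

A *task* is a finite set $\mathcal S$ of labelled matrices. It has *margin* $L$ if any two differently labelled points satisfy $d_0>Lr$ or $d_p>L\epsilon$. A class of certified smoothing distributions *solves* the task if one of its members, with some base classifier, certifies every point of $\mathcal S$. Both may depend on the task. The *price* of the class is the infimum of all $L\ge1$ for which it solves every task with margin $L$.

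## 4 Smoothing hierarchies of arbitrary depth

A *hierarchy* is a finite sequence of Markov kernels, called levels. Each level reads the input and the outputs of all earlier levels. The base classifier receives the *transcript* of all outputs. Each level is marked as a **row level**, which answers for the constraint $d_0\le r$, or as a **norm level**, which answers for $d_p\le\epsilon$.

To express that no level relies on the other constraint, we let the two kinds of levels read different inputs. Let $\Psi_{X',X''}$ be the law of the transcript when the row levels read $X'$ and the norm levels read $X''$. The smoothing distribution itself is $\Psi_{X,X}$.

**Definition 1.** A hierarchy is *modular* if $\Psi_{X',X''}$ protects $\Psi_{\tilde X',\tilde X''}$ whenever $d_0(X',\tilde X')\le r$ and $d_p(X'',\tilde X'')\le\epsilon$. It is *row-first* if all row levels precede all norm levels.

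Modular hierarchies are certified. Conversely, suppose that every level has a worst-case guarantee for its own constraint, and that these guarantees are combined by an adaptive composition theorem. Applying the same theorem to the input $(X',X'')$ gives the same bound. Hence every certificate obtained in this way is modular.

**Example.** The certificate (2) is modular, and it holds for a larger family of hierarchies.

**Proposition 1.** *Let the first level be the norm level $W=X+\sigma Z$. Let the second be a row level whose output law, for every $W$, changes by at most $\Delta<1$ in total variation when at most $r$ rows change. Suppose $h$ takes values in $[0,1]$ and has mean $\bar h\ge\Delta$ under $\Psi_{X',X''}$. Then its mean under $\Psi_{\tilde X',\tilde X''}$ is at least (2) whenever $d_0(X',\tilde X')\le r$ and $d_2(X'',\tilde X'')\le\epsilon$.*

*Proof.* Let $h_0(W)$ and $h_1(W)$ be the conditional means of $h$ given $W$ when the second level reads $X'$ and $\tilde X'$, respectively. The function $g=(h_0-\Delta)_+/(1-\Delta)$ takes values in $[0,1]$, and $h_1\ge(1-\Delta)g$. Since $\mathbb Eg(X''+\sigma Z)\ge(\bar h-\Delta)/(1-\Delta)$, the claim follows from (1). $\square$

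If the second level reveals each row independently with probability $1-q$, the output of hierarchical Gaussian smoothing is a function of this transcript. That selection ignores $W$, so it can be carried out first. The original method is thus a row-first hierarchy.

## 5 Tight bounds on the price of hierarchies

In this section $\mathcal X=\mathbb R$ and $1\le p\le2$.

### 5.1 Upper bounds: the norm level should come first

For a single metric, smoothing loses only a constant.

**Lemma 1.** *Let $\mathcal S$ be a finite labelled subset of a metric space in which differently labelled points have distance greater than $R$. There is a kernel $\mu$ that outputs the correct label with probability one on $\mathcal S$ and satisfies $\mathrm{TV}(\mu_X,\mu_{\tilde X})\le3d(X,\tilde X)/R$ for all $X,\tilde X$.*

Proof in Appendix A. With the metric $\max\{d_0/r,\ d_p/\epsilon\}$, the lemma shows that unrestricted smoothing has price at most $3/\kappa$. If $L\ge N/r$, then $d_0>Lr$ is impossible, so the margin lies entirely in $d_p$. A single norm level therefore has price at most $3N/(\kappa r)$. A second level removes the dependence on $N$.

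**Theorem 1 (Upper bound for the reversed order).** *Every task with margin $12\pi\kappa^{-2}(rD)^{1/p}$ is solved by a modular hierarchy consisting of one norm level followed by one row level. The norm level adds i.i.d. noise that does not depend on the task.*

*Proof sketch* (full proof in Appendix A). Bounded noise of size $O(\epsilon)$ per entry protects the whole $\ell_p$-ball. Its output confines the input to a box with sides $O(\epsilon)$. Inside this box, changing $O(r)$ rows moves a point by only $O((rD)^{1/p}\epsilon)$. Differently labelled points in the box must therefore differ in many rows, and the row level applies Lemma 1 to them. $\square$

### 5.2 Lower bounds: no depth can do better

**Theorem 2 (Lower bounds for all hierarchies).** *There is a constant $c>0$ such that for all $N$, $D$, $r$, $\epsilon$ and $p\in[1,2]$:*

*(a) modular hierarchies have price at least $c\min\{(rD)^{1/p},N/r\}$;*

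*(b) row-first modular hierarchies have price at least $cN/r$.*

*Proof sketch* (full proof in Appendix B). We store a bit string $u$ in large entries of $r$ rows, and a bit string $v$ in tiny entries of many rows. A modular certificate must survive if we erase $u$ for the row levels and $v$ for the norm levels. After these erasures, the hierarchy is a conversation between a party that knows only $v$ and a party that knows only $u$.

The label is determined by a linear image $\varphi(u+v)$, and many bits must change to alter it. Yet a few random bit flips move $\varphi(u)$ and $\varphi(v)$ along an expander. The certificate then implies that, with probability almost $\theta$, the transcript says little about either value. Such transcripts are about equally likely under every label.

In a row-first hierarchy the conversation is one-way. It is then harmless if the norm levels learn $u$ exactly, so the entries that store $u$ can be arbitrarily large. $\square$

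**Implications.** Theorems 1 and 2 complete the first column of Table 1. In the worst case, placing row levels before norm levels gains only a constant over omitting them. The reversed order gains a factor that grows linearly in $N$, and further levels gain only a constant. For the image setting of Scholten et al. ($N=1024$, $D=r=3$, $p=2$), the two rates are $N/r\approx341$ and $\sqrt{rD}=3$, ignoring constants.

**Special cases.** For $r=1$ the price still grows like $D^{1/p}$ when $N$ is large. For $r=N$ it is constant, since the row constraint is void. The hard tasks have a constant number of classes, two if $\theta>\frac23$, and a constant fraction of their inputs stays uncertified. A small $\eta$ helps little. For fixed $\theta$ there is an integer $j=O(\log(1/\eta))$ such that, for $r\ge j$, Theorem 2 holds with an absolute constant $c$ and with $rD/j$ in place of $rD$.

## 6 Instantiating the hierarchy

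### 6.1 Inverted Gaussian smoothing

The row level in Theorem 1 is tailored to the task in a way that ordinary row selection is not. We now show that the order matters even for Gaussian noise and row selection.

*Inverted Gaussian smoothing* first draws $W=X+\sigma Z$. It then draws a set $U$ of rows from a distribution that depends on $X$ only through $W$, and outputs $W$, $U$ and the clean rows $X_U$. We require $\Pr[U\cap\mathcal C\ne\emptyset\mid W]\le\Delta$ for every $W$ and every set $\mathcal C$ of at most $r$ rows. By Proposition 1, the certificate (2) holds unchanged.

**Theorem 3 (Separation between the two orders).** *Let $\mathcal X=\mathbb R$ and $p=2$. There is a constant $c>0$ such that for all sufficiently large $N$, all $D$ and all $\epsilon$, some task has the following properties.*

*(a) Inverted Gaussian smoothing solves it for every $r\le cN/\log N$.*

*(b) Even for $r=1$, no row-first modular hierarchy solves it, and neither does any certified smoothing distribution that acts independently on the rows.*

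Proof in Appendix C. One entity describes which groups of the other entities have to be read together. The noisy matrix reveals this description, while a row level that acts first cannot rely on it. Part (b) covers hierarchical smoothing with every selection probability and every entry-wise lower-level distribution.

### 6.2 Hierarchies for binary data

Binary data has no tiny entries, but a gap remains.

**Theorem 4 (Price for binary data).** *Let $\mathcal X=\{0,1\}$, $p=1$ and $\epsilon=k\in\mathbb N$. Modular hierarchies have price $\Theta(\Lambda)$, where*
$$\Lambda=\max\big\{1,\ \min\{k/r,\ rD/k,\ N/r\}\big\}.$$
*A single level attains this order.*

Proof in Appendix D. For large $N$, the price peaks at order $\sqrt D$, when the adversary can flip about $\sqrt D$ features per controlled entity.

## 7 Discussion

Reusing certificates is cheap when the adversary controls few coordinates and the norm level comes first. When $rD$ and $N/r$ are both large, some continuous tasks require a mechanism that uses both constraints in the same step.

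Our results have limitations. Prices are worst-case quantities and our hard tasks are artificial, so the bounds do not contradict the empirical gains reported by Scholten et al. The tasks for Theorems 2(b) and 3 use one entry of exponential range. Theorem 2(a) needs only three distinct values once $N\ge r+r^2D$, and Theorem 4 needs only two. The row level of Theorem 1 searches through the task and need not be efficient. We consider black-box certificates that hold uniformly over inputs. We have not optimized constants or run experiments.

**Future work.** The price for $p>2$ remains open, as does the full trade-off when $r$ and $\epsilon$ are scaled by different factors. On the practical side, the selection rule of inverted Gaussian smoothing could be learned together with the base classifier.

## 8 Conclusion

We determined, up to constants, the cost of building a smoothing distribution from levels that each handle one constraint of the adversary. For continuous data, the original order has the same worst-case price as a single level. Two levels in reversed order are optimal among hierarchies of every depth, and a polynomial gap to unrestricted smoothing remains.

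## References

N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.

A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

A. Bojchevski, J. Gasteiger, and S. Günnemann. Efficient robustness certificates for discrete data: Sparsity-aware randomized smoothing for graphs, images and more. *ICML*, 2020.

L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi. On distributed differential privacy and counting distinct elements. *ITCS*, 2021. arXiv:2009.09604.

J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

B. Delattre, H. Wu, P. Caillon, W. Y. B. Lim, and Y. Cao. Certified robustness under heterogeneous perturbations via hybrid randomized smoothing. *ICML*, 2026. arXiv:2605.12876.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.

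C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

P. J. Huber. Fisher information and spline interpolation. *Annals of Statistics*, 1974.

R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.

V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. *ITCS*, 2018.

S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 2006.

M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

A. Levine and S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020.

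S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, and M. Lécuyer. Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences. *NeurIPS*, 2024. arXiv:2406.10427.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010. Corrected version: ECCC TR11-106.

J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 1993.

A. Saxena, J. Schuchardt, Y. Scholten, and S. Günnemann. Provable robustness against backdoor attacks via the primal-dual perspective on differential privacy. arXiv:2605.21780, 2026.

Y. Scholten, J. Schuchardt, A. Bojchevski, and S. Günnemann. Hierarchical randomized smoothing. *NeurIPS*, 2023. arXiv:2310.16221.

E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.

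G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

## A Upper bounds (Proofs of Section 5.1)

**Proof of Lemma 1.** Draw $z$ uniformly from $[0,R/2]$. If some point of $\mathcal S$ lies within distance $z$ of the input, output its label. Otherwise output $\bot$. This is well defined, because all such points are within distance $R$ of each other and so share their label. On $\mathcal S$ the output is always correct.

Let $d=d(X,\tilde X)$ and use the same $z$ for both inputs. If exactly one output is $\bot$, then $z$ lies between $d(X,\mathcal S)$ and $d(\tilde X,\mathcal S)$. This has probability at most $2d/R$. If the outputs are two different labels, then $R<2z+d$. This has probability at most $d/R$. $\square$

**Proof of Theorem 1.** Put $L=12\pi\kappa^{-2}(rD)^{1/p}$, $\sigma=\pi\epsilon/\kappa$ and $R=6r/\kappa$.

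*Norm level.* Output $W=X+\sigma Z$, where the entries of $Z$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. The square root $\psi$ of the joint density of $Z$ is Lipschitz. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi/2$. For every shift $\delta$ we therefore have
$$\|\psi(\cdot-\delta)-\psi\|_{L^2}\le\|\delta\cdot\nabla\psi\|_{L^2}=\tfrac\pi2\|\delta\|_2 .$$
By Cauchy–Schwarz, the total variation distance between two densities is at most the $L^2$-distance between their square roots. Since $d_2\le d_p$, a perturbation with $d_p\le\epsilon$ changes the law of $W$ by at most $\pi\epsilon/(2\sigma)=\kappa/2$.

*Row level.* Let $\mathcal S_W$ consist of the points of $\mathcal S$ that differ from $W$ by at most $\sigma$ in every entry. If two points of $\mathcal S_W$ have $d_0\le R$, then $d_0\le Lr$ and
$$d_p\le2\sigma(RD)^{1/p}\le L\epsilon ,$$
so they share their label. We can thus apply Lemma 1 to $\mathcal S_W$ with the metric $d_0$, and we take the resulting kernel as the row level. For every $W$, changing $r$ rows changes its law by at most $3r/R=\kappa/2$.

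Coupling the two levels in turn gives $\mathrm{TV}(\Psi_{X',X''},\Psi_{\tilde X',\tilde X''})\le\kappa$ for all pairs in Definition 1. Hence the hierarchy is modular. If $X\in\mathcal S$, then $X\in\mathcal S_W$ with probability one, and the row level outputs the correct label. The base classifier returns this output. $\square$

## B Lower bounds (Proofs of Section 5.2)

Let $K$ be the smallest power of two with $K>\theta/(2\theta-1)$. Thus $K\ge2$, with equality if $\theta>\frac23$. Define
$$\xi\triangleq\frac{2\theta-1-\theta/K}2\in\big(0,\tfrac12\big),\qquad M\triangleq\frac8{\eta\xi},\qquad B\triangleq\frac{64M}{\xi^2},\qquad\gamma\triangleq\frac{\xi}{4KB}.$$
These choices give $\sqrt{M/B}=\xi/8$, $\gamma\sqrt M\le\xi/8$ and $\gamma B\le\xi/4$, as well as
$$1-\big((1-1/K)\theta-\xi\big)=\theta-\xi.\tag{3}$$

For functions on $\mathbb F_2^m$, means, inner products and norms refer to the uniform distribution. A random element $g$ is *$\gamma$-biased* if $|\mathbb E\chi(g)|\le\gamma$ for every nontrivial character $\chi$. The operator $(T_gf)(s)\triangleq\mathbb E_gf(s+g)$ has the characters as eigenfunctions, with eigenvalues $\mathbb E\chi(g)$. For $\gamma$-biased $g$ this gives
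$$|\langle f_1,T_gf_2\rangle-\mathbb Ef_1\,\mathbb Ef_2|\le\gamma\|f_1\|\,\|f_2\|.\tag{4}$$
We write $|x|$ for the Hamming weight of $x$.

If $P$ protects $Q$, then every event $F$ satisfies
$$Q(F)\le P(F)/\eta+1-\theta.\tag{5}$$
If $P(F)\le\eta$, this follows by applying the definition to the complement of $F$. Otherwise the right side exceeds one.

### B.1 Well-separated classes with small bias

**Lemma 2.** *For every $\gamma_0\in(0,\frac12]$ there is $\omega\in(0,\frac12)$ with the following property. For all integers $j\ge1$, $n\ge j/\omega$ and $K\le\gamma_0^{-j}$, there are a linear map $\varphi:\mathbb F_2^n\to\mathbb F_2^m$ and multisets $H_1,\dots,H_K$ in $\mathbb F_2^m$ such that:*

1. *the image under $\varphi$ of a uniformly random unit vector is $\gamma_0$-biased;*
2. *a uniformly random element of each $H_y$ is $\gamma_0^j$-biased;*
3. *the sets $\varphi^{-1}(H_y)$ have pairwise Hamming distance greater than $\omega n$.*

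*Proof.* Let $m=\lfloor\gamma_0^2n/4\rfloor$. For $\omega\le\gamma_0^2/4$ we have $m\ge\gamma_0^2n/8\ge\gamma_0^2j/(8\omega)$. Choose the $n$ columns of $\varphi$, and $b=\lceil4m\gamma_0^{-2j}\rceil$ elements for each $H_y$, independently and uniformly. By Hoeffding's inequality and a union bound over characters, each of the $K+1$ bias conditions fails with probability at most $2^m\cdot2e^{-2m}\le2^{1-m}$.

Take $\omega$ so small that its binary entropy is at most $\gamma_0^2/16$. Then at most $2^{m/2}$ vectors have weight at most $\omega n$. Property 3 fails only if the sum of two elements from different multisets is the image of such a vector. Each such sum is uniform and independent of $\varphi$, so this has probability at most $K^2b^22^{-m/2}$.

The total failure probability is at most $29m^2\gamma_0^{-6j}2^{-m/2}$. Since $m\ge\gamma_0^2j/(8\omega)$, a sufficiently small $\omega$ ensures both $\gamma_0^{-6j}\le2^{m/4}$ and $29m^2<2^{m/4}$. The failure probability is then below one. $\square$

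Property 1 implies that $\varphi$ is onto. From now on we assume $\gamma_0^j\le\gamma$, which also gives $K\le\gamma_0^{-j}$. We define a distribution $\mathcal D$ of triples $(y,u,v)$ as follows. Draw a uniform label $y$, then a uniform element $h_y$ of $H_y$, and then a uniform pair $u,v\in\mathbb F_2^n$ subject to $\varphi(u+v)=h_y$.

### B.2 Protected conversations do not reveal the label

**Lemma 3.** *For $u,v\in\mathbb F_2^n$, let $\Pi_{u,v}$ be distributions of a transcript $t$, with densities $a_t(v)b_t(u)$ with respect to a common measure. Suppose that $\Pi_{u,v}$ protects $\Pi_{u',v'}$ whenever $|u+u'|\le j$ and $|v+v'|\le j$. Draw $(y,u,v)\sim\mathcal D$ and $t\sim\Pi_{u,v}$. Then every randomized estimator that sees $(t,u)$ outputs $y$ with probability at most $\theta-\xi$.*

*Proof.* Let $Q$ be the law of $t$ for independent uniform $u$ and $v$. Let $\bar\Pi_{s,s'}$ be the average of $\Pi_{u,v}$ over $v\in\varphi^{-1}(s)$ and $u\in\varphi^{-1}(s')$. With respect to $Q$ it has a density $\alpha_t(s)\beta_t(s')$, where $\mathbb E\alpha_t=\mathbb E\beta_t=1$.

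Let $g$ be the image under $\varphi$ of a sum of $j$ independent uniform unit vectors. Biases multiply under independent sums, so $g$ is $\gamma$-biased. Let $g'$ be an independent copy. Averaging (5) over the fibers of $\varphi$ gives, for all possible values of $s,s',g,g'$ and all events $F$,
$$\bar\Pi_{s,s'}(F)\le\bar\Pi_{s+g,s'+g'}(F)/\eta+1-\theta.\tag{6}$$
In Steps 1 and 2 we draw $s,s'$ uniformly, independently of each other and of $g,g'$, and then $t\sim\bar\Pi_{s,s'}$.

*Step 1: densities at neighbors are often comparable.* For fixed $s,s',g,g'$ let
$$F=\{t:\ \alpha_t(s)>M\alpha_t(s+g)\ \text{ or }\ \beta_t(s')>M\beta_t(s'+g')\}.$$
Then
$$\bar\Pi_{s+g,s'+g'}(F)\le\frac1M\int\big(\alpha_t(s)\beta_t(s'+g')+\alpha_t(s+g)\beta_t(s')\big)\,dQ=\frac2M .$$
By (6), $\Pr[t\in F]\le1-\theta+\xi/4$.

*Step 2: comparable densities are rarely large.* Put $f_t=\sqrt{\alpha_t}\,\mathbf 1[\alpha_t>B]$. Then $\|f_t\|\le1$ and $\mathbb Ef_t\le B^{-1/2}$. Outside $F$ we have $\alpha_t(s)\le\sqrt{M\alpha_t(s)\alpha_t(s+g)}$. Integrating out $s'$ and using (4), we get
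$$\Pr[\alpha_t(s)>B,\ t\notin F]\le\sqrt M\int\langle f_t,T_g\sqrt{\alpha_t}\rangle\,dQ\le\sqrt M\,(B^{-1/2}+\gamma)\le\xi/4 .$$
The same bound holds for $\beta_t$. Write $\alpha_t^\circ=\alpha_t\mathbf 1[\alpha_t\le B]$ and $\beta_t^\circ=\beta_t\mathbf 1[\beta_t\le B]$. Together with Step 1, this yields
$$\int\mathbb E\alpha_t^\circ\,\mathbb E\beta_t^\circ\,dQ=\Pr[\alpha_t(s)\le B,\ \beta_t(s')\le B]\ge\theta-\tfrac34\xi.\tag{7}$$

*Step 3: bounded densities carry almost no information about the label.* Now draw $(y,u,v)\sim\mathcal D$ and put $s'=\varphi(u)$. Given $y$, the pair $(s',t)$ has density $\beta_t(s')\,(T_{h_y}\alpha_t)(s')$ with respect to the product of the uniform distribution and $Q$.

Given $(y,s',t)$, the law of $u$ is proportional to $b_t$ on $\varphi^{-1}(s')$, so it does not depend on $y$. The estimator is therefore described by output probabilities $\pi_{t,y}(s')$ with $\sum_y\pi_{t,y}\le1$. Since $\|\alpha_t^\circ\|^2\le B$ and $\|\beta_t^\circ\|^2\le B$, inequalities (4) and (7) bound its error probability from below:
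$$\begin{aligned}
\frac1K\sum_y\int\big\langle(1-\pi_{t,y})\beta_t,\,T_{h_y}\alpha_t\big\rangle\,dQ
&\ge\frac1K\sum_y\int\big\langle(1-\pi_{t,y})\beta_t^\circ,\,T_{h_y}\alpha_t^\circ\big\rangle\,dQ\\
&\ge\Big(1-\frac1K\Big)\int\mathbb E\alpha_t^\circ\,\mathbb E\beta_t^\circ\,dQ-\gamma B\\
&\ge\Big(1-\frac1K\Big)\theta-\xi .
\end{aligned}$$
Equation (3) completes the proof. $\square$

### B.3 Proof of Theorem 2

Fix an integer $1\le j\le r$ and $\gamma_0\le\frac12$ with $\gamma_0^j\le\gamma$, and take $\omega$ from Lemma 2. We prove the lower bounds
$$L_a=\frac\omega{16}\min\Big\{\Big(\frac{rD}j\Big)^{1/p},\frac Nr\Big\}\qquad\text{and}\qquad L_b=\frac{\omega N}{16r}.$$
The choice $j=1$, $\gamma_0=\gamma$ gives the theorem. The choice $\gamma_0=\frac12$, $j=\lceil\log_2(1/\gamma)\rceil$ gives the refinement stated under "Special cases". Prices are at least one, so we may assume $N\ge2r$, and in part (a) also $rD\ge j/\omega$.

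In both parts, the task consists of matrices $X(u,v)$ with label $y$, for $(y,u,v)$ in the support of $\mathcal D$. The first $r$ rows depend only on $u$, and the other rows only on $v$. Unspecified entries are zero.

*Storing $v$.* Let $\rho=\lfloor r/j\rfloor$ and $\ell=\min\{n,\lfloor(N-r)/\rho\rfloor\}$. Split the coordinates of $v$ into $\ell$ groups of size at most $2n/\ell$. Encode the content of each group injectively as a number in $[0,\epsilon/N]$. Write this number into the first entry of $\rho$ rows reserved for that group. The encoding has three properties:

- Flipping at most $j$ bits of $v$ changes at most $j\rho\le r$ rows.
- Any change of $v$ has $d_p\le\epsilon$.
- Flipping more than $\omega n/2$ bits of $v$ changes more than $\omega\rho\ell/4\ge\frac{\omega r}{16}\min\{n/j,\,N/r\}$ rows. Here we used $\rho\ge r/(2j)$ and $\rho\lfloor(N-r)/\rho\rfloor\ge N/4$.

*From a hierarchy to a conversation.* Given a modular hierarchy, define
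$$\Pi_{u,v}\triangleq\Psi_{X(0,v),\,X(u,0)} .$$
We have $d_0(X(u,v),X(0,v))\le r$ and $d_p(X(u,v),X(u,0))\le\epsilon$. By Definition 1, if $X(u,v)$ is certified, the base classifier returns its label with probability at least $\theta$ under $\Pi_{u,v}$.

It therefore suffices to bound the average success probability under $\Pi_{u,v}$ by $\theta-\xi$. The certified inputs then have $\mathcal D$-probability at most $1-\xi/\theta$, and the task is not solved.

*Part (a).* Let $n=rD$ and fill the first $r$ rows with the entries of $\epsilon j^{-1/p}u$. By Lemma 2, two differently labelled points differ in more than $\omega n/2$ bits of $u$ or of $v$. In the first case $d_p>\epsilon(\omega n/2j)^{1/p}\ge L_a\epsilon$. In the second case $d_0>L_ar$, since $n/j\ge(n/j)^{1/p}$. So the task has margin $L_a$.

In $\Pi_{u,v}$, every level reads one of finitely many inputs. Given the earlier outputs, it has a density with respect to its average over these inputs. Let $a_t(v)$ be the product of these densities over the row levels, and $b_t(u)$ the product over the norm levels. Then $\Pi_{u,v}$ has density $a_t(v)b_t(u)$.

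Flipping at most $j$ bits of $v$ changes at most $r$ rows of $X(0,v)$. Flipping at most $j$ bits of $u$ moves $X(u,0)$ by at most $\epsilon$ in $d_p$. Modularity thus gives the hypothesis of Lemma 3, which yields the required bound.

*Part (b).* Let $n=\max\{N,\lceil j/\omega\rceil\}$. Read $u$ as an integer and store $(N+1)\epsilon u$ in entry $(1,1)$. Two differently labelled points either have different $u$, so that $d_p>N\epsilon\ge L_b\epsilon$, or differ in more than $\omega n$ bits of $v$, so that $d_0>L_br$. So the task has margin $L_b$.

In a row-first hierarchy, let $t$ consist of the outputs of the row levels only. Its law under $\Pi_{u,v}$ depends only on $v$, and protection passes to marginals. Hence Lemma 3 applies with $b_t\equiv1$. An estimator that sees $(t,u)$ can itself run the norm levels on $X(u,0)$ and then the base classifier. The base classifier therefore succeeds with probability at most $\theta-\xi$. $\square$

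## C Inverted Gaussian smoothing (Proofs of Section 6.1)

We keep the constants of Appendix B and identify the $K=2^b$ labels with $\mathbb F_2^b$. Fix $\lambda\in(0,\frac12)$ such that, for every $n$, at most $e^{\gamma^2n/8}$ vectors in $\mathbb F_2^n$ have weight at most $\lambda n$. Let
$$n=N-1,\qquad\ell=\Big\lfloor\frac{\lambda n}{2b\ln n}\Big\rfloor,\qquad m=b\ell .$$

*The task.* Draw $A\in\mathbb F_2^{m\times n}$ with independent columns. Each column is zero with probability $\frac12$ and a uniform unit vector otherwise. Independently, draw uniform $v\in\mathbb F_2^n$ and $y\in\mathbb F_2^b$. Put
$$w=Av+(y,\dots,y)\qquad\text{and}\qquad u=(A,w).$$
Let $\sigma=\epsilon/\kappa$. Entry $(1,1)$ of $X(u,v)$ encodes $u$ injectively as an integer multiple of $2\sigma/\sqrt\eta$. Entry $(i+1,1)$ equals $v_i\epsilon/N$, and all other entries are zero. The task consists of all matrices that arise in this way, with label $y$.

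**Proof of Theorem 3(a).** Round $W_{11}$ to the nearest value that encodes a pair $(\hat A,\hat w)$. On the task, Chebyshev's inequality shows that this recovers $u$ with probability at least $1-\eta$.

The rows of $\hat A$ form $\ell$ consecutive blocks of size $b$. Choose one block uniformly. Put row $i+1$ of $X$ into $U$ if column $i$ of $\hat A$ is nonzero in this block. When $u$ was recovered, the clean rows $X_U$ determine this block of $Av$, and hence $y$. The vote for $y$ is therefore at least $1-\eta$.

Every column of $\hat A$ has at most one nonzero entry. So, for every $W$, each row lies in $U$ with probability at most $1/\ell$, and we may take $\Delta=r/\ell$. A perturbation with $d_2\le\epsilon$ changes the law of $W$ by at most $\epsilon/(\sigma\sqrt{2\pi})\le\kappa/2$ in total variation. The distribution is thus certified for all $r\le\kappa\ell/2$, and $\ell=\Omega(N/\log N)$. $\square$

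For part (b) we need a counterpart of Lemma 3.

**Lemma 4.** *Let $n$ be sufficiently large. For $v\in\mathbb F_2^n$, let $\Pi_v$ be distributions such that $\Pi_v$ protects $\Pi_{v'}$ whenever $|v+v'|=1$. Draw $(A,v,y,w)$ as above and $t\sim\Pi_v$. Then every randomized estimator that sees $(t,A,w)$ outputs $y$ with probability at most $\theta-\xi$.*

*Proof.* Let $Q$ be the law of $t$, and let $\alpha_t(v)$ be the density of $\Pi_v$ with respect to $Q$, so that $\mathbb E\alpha_t=1$. Let $g$ be an independent uniform unit vector. As in Step 1 of Lemma 3, inequality (5) gives
$$\Pr[\alpha_t(v)>M\alpha_t(v+g)]\le1-\theta+\frac1{M\eta}=1-\theta+\frac\xi8 .$$

*The posterior of $v$ is often spread out.* Call $v$ *heavy* for $t$ if $\alpha_t(v)>2^ne^{-\gamma^2n/4}$. At most $e^{\gamma^2n/4}$ vectors are heavy. Let $f_t$ equal $\sqrt{\alpha_t}$ on the heavy vectors and zero elsewhere. Then $\|f_t\|\le1$, and by Cauchy–Schwarz every squared Fourier coefficient of $f_t$ is at most $2^{-n}e^{\gamma^2n/4}$.

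The operator $T_g$ is self-adjoint, with eigenvalues $1-2|x|/n$ for $x\in\mathbb F_2^n$. By Hoeffding's inequality, at most $2^{n+1}e^{-\gamma^2n/2}$ of them exceed $\gamma$ in absolute value. Hence, for large $n$,
$$\|T_gf_t\|^2\le\gamma^2+2e^{-\gamma^2n/4}\le4\gamma^2 .$$
As in Step 2 of Lemma 3, it follows that
$$\Pr[v\text{ heavy},\ \alpha_t(v)\le M\alpha_t(v+g)]\le\sqrt M\int\langle T_gf_t,\sqrt{\alpha_t}\rangle\,dQ\le2\gamma\sqrt M\le\xi/4 .$$
Let $\nu_t(v)=2^{-n}\alpha_t(v)$ if $v$ is not heavy, and $\nu_t(v)=0$ otherwise. Then $\nu_t\le e^{-\gamma^2n/4}$ pointwise. Its total mass $|\nu_t|\le1$ satisfies $\int|\nu_t|\,dQ\ge\theta-\xi/2$.

*The matrix $A$ maps $\nu_t$ close to uniform.* Summing over the characters of $\mathbb F_2^m$ gives, for every $x\in\mathbb F_2^n$,
$$2^m\Pr[Ax=0]=\sum_{I\subseteq[m]}\big(1-|I|/m\big)^{|x|}\le\big(1+e^{-|x|/m}\big)^m .$$
If $|x|>\lambda n$, the right side is at most $(1+n^{-2})^m\le e^{1/n}$. Let $A\nu_t$ be the image of $\nu_t$ under $A$. By Cauchy–Schwarz,
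$$\begin{aligned}
\Big(\mathbb E_A\sum_z\big|A\nu_t(z)-2^{-m}|\nu_t|\big|\Big)^2
&\le\sum_{v,v'}\nu_t(v)\nu_t(v')\big(2^m\Pr[A(v+v')=0]-1\big)\\
&\le\big(e^{1/n}-1\big)+2^m\,e^{\gamma^2n/8}\,e^{-\gamma^2n/4}.
\end{aligned}$$
The last term accounts for the pairs with $|v+v'|\le\lambda n$. Since $m=O(n/\log n)$, the bound is at most $\xi^2/4$ for large $n$.

Let $\pi_y(t,A,w)$ be the probability that the estimator outputs $y$. The matrix $A$ is independent of $(v,t,y)$, so the error probability is at least
$$\frac1K\sum_y\int\mathbb E_A\sum_wA\nu_t\big(w+(y,\dots,y)\big)\big(1-\pi_y(t,A,w)\big)\,dQ\ \ge\ \Big(1-\frac1K\Big)\int|\nu_t|\,dQ-\frac\xi2 .$$
This is at least $(1-1/K)\theta-\xi$, and (3) completes the proof. $\square$

**Proof of Theorem 3(b).** Consider a row-first modular hierarchy with $r=1$. As in Appendix B.3, let the row levels read $X(u,v)$ with its first row set to zero, and let the norm levels read $X(u,0)$. At every certified input, the base classifier remains correct with probability at least $\theta$.

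The outputs $t$ of the row levels now depend only on $v$, and flipping one bit of $v$ changes one row. So their laws satisfy the hypothesis of Lemma 4. The remaining levels and the base classifier can be simulated from $(t,u)$. The average success probability is therefore at most $\theta-\xi$, and not every input is certified.

For a certified distribution that acts independently on the rows, let $t$ consist of the outputs for rows $2,\dots,N$. Its law depends only on $v$, and flipping one bit of $v$ is a perturbation in $\mathcal B^1_{2,\epsilon}$. The output for the first row can be simulated from $u$. By Lemma 4, the average vote for the correct label is at most $\theta-\xi<1-\eta$. $\square$

## D Binary data (Proofs of Section 6.2)

**Proof of Theorem 4.** *Upper bound.* Consider a task with margin $L=3\Lambda/\kappa$. On binary matrices we have $d_0\le d_1\le Dd_0$. At least one of the following cases applies.

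- If $\Lambda\ge k/r$, differently labelled points satisfy $d_1>L\min\{r,k\}\ge3k/\kappa$.
- If $\Lambda\ge N/r$, then $d_0>Lr$ is impossible, so they satisfy $d_1>Lk\ge3k/\kappa$.
- If $\Lambda\ge rD/k$, they satisfy $d_0>L\min\{r,k/D\}\ge3r/\kappa$.

By Lemma 1, a single norm level solves the task in the first two cases, and a single row level solves it in the third.

*Lower bound.* Use Lemma 2 with $j=1$, $\gamma_0=\gamma$ and
$$n=\big\lfloor\min\{k/r,\ rD/k,\ (N-r)/r\}\big\rfloor .$$
We have $\Lambda\le n+2$. If $n<1/\omega$, then $\Lambda=O(1)$ and there is nothing to prove.

Otherwise, write each bit of $u$ into $k$ entries of the first $r$ rows, which is possible because $nk\le rD$. Write each bit of $v$ into the first entry of $r$ further rows, which is possible because $nr\le N-r$. Differently labelled points differ in more than $\omega n/2$ bits of $u$ or of $v$. The task therefore has margin $\omega n/2\ge\omega\Lambda/6$.

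Erasing $u$ changes at most $r$ rows, and erasing $v$ flips at most $nr\le k$ entries. Flipping one bit of $v$ changes $r$ rows, and flipping one bit of $u$ flips $k$ entries. These four facts are all that the reduction to Lemma 3 in Appendix B.3 uses. Hence no modular hierarchy solves the task. $\square$
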